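# Quantum Lyapunov Control with Almost Global Exponential Convergence to Stationary States of Controllable Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—The rate of convergence of the Lyapunov control of finite-dimensional closed quantum systems in the degenerate cases is studied. Only two conditions are assumed: some constant control makes the target stationary, and the Lie algebra rank condition holds on the unitary orbit of the target. Both are necessary for convergence from almost every initial state with bounded controls. Under them, we design a continuous time-periodic feedback of arbitrarily small amplitude which decreases the average value of an imaginary mechanical quantity and drives almost every state of the orbit to the target exponentially fast. The feedback is time-invariant if the target is a function of the Hamiltonian which holds it, for example a nondegenerate eigenstate. On compact subsets of the domain of attraction, its pulse area is optimal up to a constant factor. When the linearization is uncontrollable, no continuously differentiable periodic feedback has the same decay estimate. Finally, two examples are analyzed.

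## I. INTRODUCTION

Lyapunov feedback is a standard way to design fields which prepare a state of a closed quantum system [1]-[5]. A flexible choice of Lyapunov function is the average value of an imaginary mechanical quantity, that is, of a Hermitian operator chosen by the designer. The classical convergence theorems need a controllable linearization at the target, which is usually ensured by strong regularity and full connectivity of the Hamiltonians. For the remaining degenerate cases, Beauchard et al. introduced implicit Lyapunov functions [6], and Zhao et al. developed the method further [7]. Cong, Meng and Kuang extended it to several controls, mixed states and superposition targets [8]; see also [9]. Their Theorems 1 and 3 give convergence to a set, and a resetting rule is added to single out the target. However, the perturbed Hamiltonians must still be strongly regular and fully connected, and no rate is obtained.

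Exponential rates are known in neighboring problems. Continuous time-periodic feedback gives them locally for driftless systems [10], [11], and for a class of systems with drift whose missing directions are reached by quadratic terms [12]. For quantum gates, tracking a moving reference gives exponential convergence at sampling times without drift [13], and approximate steering with drift [14]. To our knowledge, almost global exponential convergence to a stationary state by continuous feedback has not been obtained for general degenerate quantum systems.

This paper obtains it, by a new implicit control law. Suppose that a constant control $\eta$ makes the target $\rho_f$ stationary and that the rank condition holds on its unitary orbit. The contributions are the following.

i) A continuous feedback gives
$$\|\rho(t)-\rho_f\|+|u(t)-\eta|\le C\|\rho(0)-\rho_f\|^{1/m}e^{-\lambda t}\tag{1}$$
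on compact subsets of an open set of full measure in the orbit. Here $m$ is an order of degeneracy defined below. One preliminary pulse extends (1) to the whole orbit.

ii) The feedback is time-periodic in general. It is time-invariant, whatever the value of $m$, if $\rho_f$ is a function of the Hamiltonian with control $\eta$.

iii) The two assumptions are necessary for bounded controls. For the given $\eta$, the exponent $1/m$ is optimal, and for $m\ge2$ no $C^1$ periodic or time-invariant feedback satisfies (1).

Several ideas are borrowed. The implicit Lyapunov function comes from [6]-[8], and the constant $\eta$ from [8]. Linearizing along a nontrivial reference control is Coron's return method [15]. Dilations and nilpotent approximation are used as in [10], [11], [16], and nonresonant oscillating inputs as in [11], [17]. The new steps are to use the phases of the state itself as clocks, and to make the closed loop exactly conjugate to a damped flow on the whole orbit.

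## II. BILINEAR SCHRÖDINGER EQUATION CASE

The system has $N$ levels and $r$ real controls:
$$i|\dot\psi\rangle=\Big(H_0+\sum_{k=1}^rH_ku_k\Big)|\psi\rangle .\tag{2}$$
The global phase is irrelevant, so we work with $\rho=|\psi\rangle\langle\psi|$, which satisfies
$$i\dot\rho=\Big[H_0+\sum_{k=1}^rH_ku_k,\rho\Big].\tag{3}$$
The lemmas below are needed again in Section III. We therefore let $\rho_f$ be any density matrix other than $I/N$. Its unitary orbit is $\mathcal O$, and matrices carry the Hilbert–Schmidt norm. The conditions are:

**C1)** There is $\eta\in\mathbb R^r$ such that $H_\eta=H_0+\sum_k\eta_kH_k$ commutes with $\rho_f$.

**C2)** The real Lie algebra $\mathfrak L$ generated by $iH_0,\dots,iH_r$ satisfies $[\mathfrak L,\rho_f]=T_{\rho_f}\mathcal O$.

Both are assumed throughout this section, and $\eta$ is fixed. A third condition is used only to obtain time invariance:

**C3)** $\rho_f$ is a function of $H_\eta$.

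For a pure target, C3 says that its eigenvalue of $H_\eta$ is simple.

Put $A=-iH_\eta$, $B_k=-iH_k$ and $u\cdot B=\sum_ku_kB_k$. Define
$$\mathfrak g_0=0,\qquad \mathfrak g_1=\operatorname{span}\{(\operatorname{ad}A)^nB_k:n\ge0,\ 1\le k\le r\},\qquad \mathfrak g_{j+1}=\mathfrak g_j+[\mathfrak g_1,\mathfrak g_j].$$
These spaces are invariant under $\operatorname{ad}A$ and satisfy $[\mathfrak g_j,\mathfrak g_l]\subset\mathfrak g_{j+l}$. They stabilize at a Lie algebra $\mathfrak g=\mathfrak g_J$, and $\mathfrak L=\mathbb RA+\mathfrak g$. By C1 and C2, the number
$$m=\min\{j:[\mathfrak g_j,\rho_f]=T_{\rho_f}\mathcal O\}$$
is finite. The linearization at $(\rho_f,\eta)$ is controllable exactly when $m=1$. The connected group of $\mathfrak g$ acts by isometries and has an open orbit. That orbit is then also closed, so
$$[\mathfrak g,\sigma]=T_\sigma\mathcal O\quad\text{for every }\sigma\in\mathcal O.\tag{4}$$

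We select the positive definite operator $P=2I-\rho_f$ and put
$$V_0(\sigma)=\operatorname{tr}(P\sigma)=V_0(\rho_f)+\tfrac12\|\sigma-\rho_f\|^2,\qquad E=\{\sigma\in\mathcal O:[\sigma,\rho_f]=0\},\qquad\mathcal O^\circ=\mathcal O\setminus E .$$
Fix any integer $p\ge1$ and any $u_{\max}>0$.

**Definition 1:** A feedback $u(t,\rho)$, periodic in $t$ or independent of it, is an *exponential Lyapunov law with domain* $\Omega$ if:

a) It is continuous, of class $C^p$ off $E$, equal to $\eta$ on $E$, and $|u-\eta|\le u_{\max}$. Closed-loop solutions are unique in both time directions.

b) There is a continuous unitary matrix $U(t,\rho)$ such that $V=\operatorname{tr}(P_\gamma\rho)$, with $P_\gamma=UPU^\dagger$, is minimal only at $\rho_f$, and $\dot V<0$ off $E$.

c) $\Omega$ is open, and $\rho(t)\to\rho_f$ if and only if $\rho(0)\in\Omega$. There is $\lambda>0$ such that (1) holds for $\rho(0)$ in each compact subset of $\Omega$, with $C$ depending on that subset.

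The control task is to find such a law, in the form $u_k=\eta_k+\gamma_k+v_k$, with $\Omega$ of full measure. First the size of the perturbations $\gamma_k$ is chosen, and then their shape. Next the corrections $v_k$ are designed. Finally the implicit equation is solved and convergence is proved.

We begin with the size. Let $\mathfrak n_j$ be the orthogonal complement of $\mathfrak g_{j-1}$ in $\mathfrak g_j$. Let $\delta_b$ and $D$ act on $\mathfrak n_j$ as multiplication by $b^j$ and by $j$. Both commute with $\operatorname{ad}A$. The bracket
$$(\operatorname{ad}_b\xi)\zeta=[\xi,\zeta]_b=\delta_b^{-1}[\delta_b\xi,\delta_b\zeta]$$
is polynomial in $b$. At $b=0$ it is a graded nilpotent bracket. Its brackets of $j$ elements of $\mathfrak n_1$ span $\mathfrak n_j$, and $\operatorname{ad}A$ is a derivation of it. Write $h(z)=(e^z-1)/z$.

Let $\mathfrak m_j$ be the orthogonal complement in $\mathfrak n_j$ of $\{\xi\in\mathfrak n_j:[\xi,\rho_f]\in[\mathfrak g_{j-1},\rho_f]\}$. Each $\mathfrak m_j$ is invariant under $\operatorname{ad}A$, and $\sigma=e^y\rho_fe^{-y}$, with $y\in\mathfrak m=\mathfrak m_1\oplus\dots\oplus\mathfrak m_m$, is a chart at $\rho_f$. Define $s,\hat y,d,\hat z$ by
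$$y=\delta_s\hat y,\quad\|\hat y\|=1,\qquad [\rho_f,\sigma]=d\,\hat z,\quad\|\hat z\|=1,\qquad s,d\ge0 .$$
The point $\rho_f$ is a nondegenerate minimum of $V_0$ and is isolated in $E$. Choose an open ball $\mathcal U$ about $\rho_f$ whose closure lies in the chart and meets $E$ only at $\rho_f$. Take it so small that $V_0$ has positive derivative along $\dot y=y$ at all other points of that closure. Let $\chi\in[0,1]$ be a smooth function of $V_0$, supported in $\mathcal U$ and equal to 1 near $\rho_f$. Put
$$w=\chi s+(1-\chi)d,\qquad X(\sigma)=[A,\sigma],\qquad Z_\xi(\sigma)=[\delta_{w(\sigma)}\xi,\sigma],\qquad\theta_\xi=Z_\xi w/w\quad(\xi\in\mathfrak g).$$
The weight $w$ is continuous, vanishes exactly on $E$, and satisfies $Xw=0$. Call a smooth function $f$ on $\mathcal O^\circ$ *tame* if $f$ and all $Z_{\xi_1}\cdots Z_{\xi_n}f$ are bounded. This is a condition only near $E$.

**Lemma 1:** The functions $w$, $\theta_\xi$, $\chi\hat y$, $(1-\chi)\hat z$ and all smooth functions on $\mathcal O$ are tame.

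**Proof:**

Let $\pi$ project $\mathfrak g$ onto $\mathfrak m$ along $\mathfrak k=\{\xi\in\mathfrak g:[\xi,\rho_f]=0\}$. In the chart, $\dot\sigma=[\xi,\sigma]$ means $h(-\operatorname{ad}y)\dot y-e^{-\operatorname{ad}y}\xi\in\mathfrak k$. Since $\pi\mathfrak g_j\subset\mathfrak m_1\oplus\dots\oplus\mathfrak m_j$, the map $\pi_\varrho=\delta_\varrho^{-1}\pi\delta_\varrho$ is polynomial in $\varrho$. At $y=\delta_\varrho x$, the field $[\delta_\varrho\xi,\sigma]$ reads
$$\dot y=\delta_\varrho f(\varrho,x)\xi,\qquad f(\varrho,x)=\big(\pi_\varrho h(-\operatorname{ad}_\varrho x)|_{\mathfrak m}\big)^{-1}\pi_\varrho e^{-\operatorname{ad}_\varrho x}.\tag{5}$$
At $\varrho=0$ the inverted map is unipotent, because $\pi_0$ preserves degrees and $\operatorname{ad}_0x$ raises them. Thus $f$ is smooth for $\|x\|\le1$ and $0\le\varrho\le\varrho_0$, for some $\varrho_0>0$. Taking $\varrho=s$ gives, near $\rho_f$,
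$$\theta_\xi=\frac{\langle\hat y,f(s,\hat y)\xi\rangle}{\langle\hat y,D\hat y\rangle},\qquad Z_\xi s=s\theta_\xi,\qquad Z_\xi\hat y=f(s,\hat y)\xi-\theta_\xi D\hat y .$$
So $Z_\xi$ preserves the functions which are smooth in $(s,\hat y)$ up to $s=0$.

Near the rest of $E$ we have $w=d$. The matrix $\zeta=[\rho_f,[d^{-1}\delta_d\xi,\sigma]]$ is polynomial in $(\sigma,d)$, and
$$\theta_\xi=\langle\hat z,\zeta\rangle,\qquad Z_\xi\hat z=\zeta-\theta_\xi\hat z.$$
So $Z_\xi$ preserves the functions which are smooth in $(\sigma,d,\hat z)$ up to $d=0$. Both classes consist of bounded functions. □

The perturbations will have size $b=\varepsilon w$, with $\varepsilon$ small. In the *time-invariant design*, used under C3, let $\mathcal M=\mathcal O^\circ$. In the *periodic design*, let $\mathcal M=(\mathbb R/T\mathbb Z)\times\mathcal O^\circ$, with $T$ chosen in Lemma 3, and add $\partial_t$ to $X$.

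Let $\|f\|_p$ be the largest supremum of the derivatives of $f$ of order at most $p$. The derivatives are taken along the $Z_\xi$, for $\xi$ in a fixed basis, and also along $\partial_t$ in the periodic design. By (4), the $C^p$ functions with finite norm form a Banach algebra, up to an equivalent norm.

The design idea is to prescribe the motion of an auxiliary state $\sigma$. For functions $W,S,K:\mathcal M\to\mathfrak g$, let
$$\dot\sigma=[A+\delta_b(S+K),\sigma],\qquad U=\exp(\delta_bW),\qquad\rho=\Phi(\sigma)=U\sigma U^\dagger.\tag{6}$$
The vector field of $\sigma$ is $Y=X+Z_Q$, where $Q=\delta_\varepsilon(S+K)$. Put $\beta=Yb/b=\theta_Q$. Differentiating the exponential gives $\dot\rho=[A+\delta_b\zeta,\rho]$, with
$$\zeta=h(\operatorname{ad}_bW)\big(YW+\beta DW-[A,W]\big)+e^{\operatorname{ad}_bW}(S+K).$$
Hence $\rho$ solves (3) with $u=\eta+b\hat u$, provided that
$$YW=F(W,\hat u,S+K,b,\beta),\tag{7}$$
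where
$$F(W,\hat u,S,b,\beta)=[A,W]-\beta DW+h(\operatorname{ad}_bW)^{-1}\big(\hat u\cdot B-e^{\operatorname{ad}_bW}S\big).$$
Since $\operatorname{ad}_0W$ is nilpotent, $F$ is smooth for bounded $W$ and small $b$.

The shape $\varphi$ of the perturbations $\gamma_k=b\varphi_k$ is found from the limit equation
$$XW_0=F(W_0,\varphi,S,0,0).\tag{8}$$
In the simply connected group of $(\mathfrak g,[\cdot,\cdot]_0)$, the element $g=\exp W_0$ then satisfies $\dot g=(A+\varphi\cdot B)g-g(A+S)$. Here $Ag-gA$ denotes the generator of the automorphisms $\alpha_t$ with differential $e^{t\operatorname{ad}A}$. Let $\xi$ and $\hat v$ be variations of $W_0$ and $\varphi$. In terms of the right-translated variation $\zeta=h(\operatorname{ad}_0W_0)\xi$, the linearized equation is
$$\dot\zeta=[A,\zeta]+[\varphi(t)\cdot B,\zeta]_0+\hat v\cdot B.\tag{9}$$

**Lemma 2:** Let finitely many frequencies satisfy
$$\nu_1>2\|\operatorname{ad}A\|,\qquad\nu_{q+1}>2J\nu_q+2\|\operatorname{ad}A\|.\tag{10}$$
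Assign each $q$ to a control $k(q)$, and let $\varphi_k(t)=2\operatorname{Re}\sum_{k(q)=k}a_qe^{i\nu_qt}$. Suppose that, for every $k$, at least $M=J2^JN^2$ of the $a_q$ with $k(q)=k$ are nonzero. Then (9) is controllable on every interval.

**Proof:**

By (10), every integer vector $\alpha$ with $0<|\alpha|_1\le2J$ satisfies
$$|\alpha\cdot\nu|>2\|\operatorname{ad}A\|.\tag{11}$$
Suppose that (9) is not controllable on some interval. Then a nonzero adjoint solution $\mu(t)\in\mathfrak g^*$ annihilates every $B_k$ there, and so for all $t$ by analyticity. With $L_k=\operatorname{ad}_0B_k$, its restrictions $\mu_l$ to $\mathfrak n_l$ satisfy
$$\dot\mu_l=-\mu_l\operatorname{ad}A-\sum_k\varphi_k\,\mu_{l+1}L_k .$$
Let $j=n+1$ be the largest index with $\mu_j\not\equiv0$. Then $\mu_j(t)=\mu_j(0)e^{-t\operatorname{ad}A}$. If $j=1$, this contradicts the definition of $\mathfrak g_1$. So $n\ge1$. Choose a nonzero Fourier term $e^{i\omega t}\mu_*$ of $\mu_j$, and put $R(x)=(x+i\omega+\operatorname{ad}A)^{-1}$.

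By induction, $\mu_{j-l}$ is a sum of polynomials in $t$ times $e^{i(\alpha\cdot\nu+\omega')t}$, where $|\alpha|_1\le l$ and $i\omega'$ is an eigenvalue of $\operatorname{ad}A$. By (11), the frequency determines $\alpha$ and $\omega'$. For a set $I$ of $l$ indices, write $\nu_I=\sum_{q\in I}\nu_q$. The coefficient $\mu^I$ of $e^{i(\nu_I+\omega)t}$ in $\mu_{j-l}$ is then constant, and
$$\mu^\emptyset=\mu_*,\qquad\mu^I=-\sum_{q\in I}a_q\,\mu^{I\setminus\{q\}}L_{k(q)}R(i\nu_I).$$

Fix $k,k_1,\dots,k_n$, and consider the sum over permutations $\varsigma$ of $\{1,\dots,n\}$:
$$\mathcal H(x)=\sum_\varsigma\mu_*L_{k_{\varsigma1}}R(x_{\varsigma1})L_{k_{\varsigma2}}R(x_{\varsigma1}+x_{\varsigma2})\cdots L_{k_{\varsigma n}}R(x_1+\dots+x_n)B_k .$$
Since $\mu_1(t)B_k=0$, it vanishes at $x_l=i\nu_{q_l}$ whenever the $q_l$ are distinct, $k(q_l)=k_l$ and $a_{q_l}\ne0$. These points contain a product grid with $2^JN^2$ values of each variable. Multiply $\mathcal H$ by the product of $\det(\sum_{l\in I}x_l+i\omega+\operatorname{ad}A)$ over the nonempty $I\subset\{1,\dots,n\}$. The result is a polynomial of degree less than $2^JN^2$ in each variable. Therefore $\mathcal H\equiv0$.

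For $\operatorname{Re}x>0$ we have $R(x)=\int_0^\infty e^{-\tau(x+i\omega+\operatorname{ad}A)}d\tau$. Thus $\mathcal H$ is the Laplace transform of a bounded function on $(0,\infty)^n$. The term $\varsigma$ comes from the region $t_{\varsigma1}>\dots>t_{\varsigma n}$, and these regions are disjoint. Uniqueness of the Laplace transform gives
$$\mu_*e^{-\tau_0\operatorname{ad}A}L_{k_1}e^{-\tau_1\operatorname{ad}A}\cdots L_{k_n}e^{-\tau_n\operatorname{ad}A}B_k=0$$
for positive $\tau_l$, and hence for all real $\tau_l$. The factor with $\tau_0$ only multiplies $\mu_*$ by a phase. So $\mu_*$ annihilates every graded bracket of $j$ elements of the form $e^{-\tau\operatorname{ad}A}B_k$. These span $\mathfrak n_j$, which contradicts $\mu_*\ne0$. □

**Lemma 3:** Equation (8) has a smooth solution $(W_0,\varphi,S)$ with all norms finite, in the periodic design and, under C3, in the time-invariant design. Every component $S_j\in\mathfrak n_j$ commutes with $\rho_f$. There is $T_1$ such that (9) is controllable along every trajectory of $X$ of duration $T_1$.

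**Proof:**

*Time-invariant design.* By C3, a matrix which commutes with $A$ commutes with $\rho_f$. Hence $\operatorname{ad}A$ is invertible on $\mathfrak m$. Also, in an eigenbasis of $H_\eta$, the entries of $\hat z$ between equal energies vanish.

Let the clocks $c_l$ be the remaining entries of $(1-\chi)\hat z$, together with the components of $\chi\hat y$ in an orthonormal complex eigenbasis of $\operatorname{ad}A$. They are tame. After conjugating some of them,
$$Xc_l=i\omega_lc_l,\qquad\omega_l>0,\qquad\tfrac12\le\sum_l|c_l|^2\le1.\tag{12}$$
Assign $M$ indices $q$ to each pair $(l,k)$. Choose positive integers $n_q$ successively so that $\nu_q=n_q\omega_{l(q)}$ satisfy (10). Design
$$a_q=c_{l(q)}^{\,n_q},\qquad\varphi_k=2\operatorname{Re}\sum_{k(q)=k}a_q.\tag{13}$$

We seek the $\mathfrak n_j$-components of $W_0$ and $S$ as real homogeneous polynomials of degree $j$ in $(a,\bar a)$. The $j$-th component of (8) is
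$$(X-\operatorname{ad}A)W_{0,j}+S_j=f_j,$$
where $f_j$ is such a polynomial, determined by $\varphi$ and the lower components. On this finite-dimensional space of polynomials, $X-\operatorname{ad}A$ is semisimple, with eigenvalues $i(\alpha\cdot\nu-\omega')$ and $|\alpha|_1\le j$. So we can solve with $S_j$ in its kernel. By (11), an eigenvalue vanishes only if $\alpha=0$ and $\omega'=0$. Thus $S_j$ commutes with $A$, and hence with $\rho_f$. Lemma 2 applies to every nonzero vector $c$, and we take $T_1=1$.

*Periodic design.* Take $S=0$, and let $W_0,\varphi$ depend only on $t$. The element $\tilde g=\alpha_{-t}(g)$ satisfies
$$\dot{\tilde g}=\sum_k\varphi_k(t)B_k(t)\tilde g,\qquad B_k(t)=e^{-t\operatorname{ad}A}B_k.$$
Start from $g(0)=1$ with a smooth control supported in $(0,3)$ which agrees on $[1,2]$ with a control of Lemma 2. Small smooth changes supported in $(1,2)$ keep (9) controllable on $[1,2]$, and they move $\tilde g(3)$ over an open set.

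The elements $\exp(\tau B_k(t))$, with $\tau,t\in\mathbb R$, generate the group. Since $e^{-t\operatorname{ad}A}$ is almost periodic, any finite product of them is approximated by short smooth pulses at increasing times after $3$. The transitions obtainable after time $3$ are therefore dense, and one of them inverts a point of the open set. This gives a control supported in some $(0,T)$ with $g(T)=1$. Extend it periodically and take $T_1=2T$. □

Now we design the corrections $v_k=b\hat v_k$. Let $G$ be a smooth vector field on $\mathcal O$ such that:

**G1)** $G$ is invariant under conjugation by the unitaries which commute with $\rho_f$.

**G2)** $G=0$ on $E$, and $GV_0<0$ off $E$.

By (4), $G(\sigma)=[K_G(\sigma),\sigma]$ for a smooth $K_G:\mathcal O\to\mathfrak g$. Put
$$\kappa=\varepsilon^{J+1},\qquad K=\kappa\,\delta_\varepsilon^{-1}\big(-\chi\,\delta_w^{-1}y+(1-\chi)w^J\delta_w^{-1}K_G\big).$$
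By Lemma 1, the functions $K,Q,b,\beta$ are $O(\varepsilon)$ in every norm $\|\cdot\|_n$. In particular $|Yw|\le C\varepsilon w$, so $Y$ is complete on $\mathcal M$. The first equation of (6) becomes
$$\dot\sigma=[A+\delta_bS,\sigma]-\kappa\chi[y,\sigma]+\kappa(1-\chi)w^JG(\sigma).\tag{14}$$
The field $[y,\sigma]$ is $\dot y=y$ in the chart.

**Lemma 4:** For small $\varepsilon$, equation (7) has a solution $W=W_0+\xi$, $\hat u=\varphi+\hat v$ with $\|\xi\|_p+\|\hat v\|_p\le C\varepsilon$.

**Proof:**

All constants in this proof are independent of $\varepsilon$. Let $\Theta_\tau$ be the flow of $Y$.

*Step 1: $\|f\circ\Theta_\tau\|_p\le C\|f\|_p$ for $|\tau|\le T_1$.* For constant $\zeta,\zeta'$ we have
$$[X,Z_\zeta]=-Z_{[A,\zeta]},\qquad[Z_\zeta,Z_{\zeta'}]=Z_{\theta_\zeta D\zeta'-\theta_{\zeta'}D\zeta-[\zeta,\zeta']_w}.$$
So $[Y,Z_\zeta]=Z_{\Lambda\zeta}$ for a matrix function $\Lambda$ whose norms are bounded uniformly in $\varepsilon$. It follows that
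$$Z_\zeta(f\circ\Theta_\tau)(x)=(Z_{\Xi_\tau(x)\zeta}f)(\Theta_\tau x),\qquad\partial_\tau\Xi_\tau=-(\Lambda\circ\Theta_\tau)\Xi_\tau,\quad\Xi_0=I.$$
In the periodic design, $\partial_t$ commutes with $Y$. The claim is trivial at order 0. If it holds at order $n$, Gronwall's inequality bounds $\|\Xi_\tau\|_n$, and the displayed formula gives order $n+1$.

*Step 2: a bounded right inverse.* Let $F_W,F_u$ be the partial derivatives of $F$ at $(W_0,\varphi,S,0,0)$. For $x\in\mathcal M$, define
$$\partial_\tau\Psi_\tau=F_W(\Theta_\tau x)\Psi_\tau,\quad\Psi_0=I,\qquad N_\tau=\Psi_\tau^{-1}F_u(\Theta_\tau x),\qquad\Gamma=\int_0^{T_1}N_\tau N_\tau^{\mathsf T}d\tau .$$
The Gramian $\Gamma$ is uniformly positive definite. In the periodic design it depends only on $t$, and Lemma 3 applies. In the time-invariant design, $F_W$ and $F_u$ are polynomials in $(c,\bar c)$, and
$$c_l(\Theta_\tau x)=e^{i\omega_l\tau}c_l(x)+O(\varepsilon).$$
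For the exact rotation, the Gramian is continuous and positive definite on the compact set of vectors $c$ in (12), by Lemma 2. The bound persists for small $\varepsilon$. By Step 1, $\Psi_\tau$, $N_\tau$ and $\Gamma^{-1}$ are then bounded in $\|\cdot\|_p$.

Given $f:\mathcal M\to\mathfrak g$, put
$$\hat v_\tau=-N_\tau^{\mathsf T}\Gamma^{-1}f,\qquad\xi_\tau=\Psi_\tau\Big(f+\int_0^\tau N_{\tau'}\hat v_{\tau'}\,d\tau'\Big).$$
This pair solves the linearized equation along $\Theta_\tau x$, with $\xi_0=f$ and $\xi_{T_1}=0$. Define
$$\mathcal Rf=(\xi,\hat v)=\int_0^{T_1}(\xi_\tau,\hat v_\tau)\circ\Theta_{-\tau}\,d\tau .$$
Differentiating $\xi(\Theta_\tau x)=\int_{\tau-T_1}^\tau\xi_{\tau-\tau'}(\Theta_{\tau'}x)\,d\tau'$ gives
$$Y\xi-F_W\xi-F_u\hat v=f.$$
By Step 1, $\|\mathcal Rf\|_p\le C\|f\|_p$.

*Step 3: contraction.* Put
$$\mathcal N(\xi,\hat v)=F(W_0+\xi,\varphi+\hat v,S+K,b,\beta)-YW_0-F_W\xi-F_u\hat v .$$
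This expression contains no derivative of $\xi$ or $\hat v$. By (8) and $YW_0=XW_0+Z_QW_0$, we have $\|\mathcal N(0,0)\|_p\le C\varepsilon$. On the ball of radius $\varrho\le1$, its Lipschitz constant is at most $C(\varrho+\varepsilon)$. Hence $\mathcal R\mathcal N$ is a contraction of a ball of radius $C'\varepsilon$. Its fixed point solves (7). □

The control is so far a function of $\sigma$. The next lemma shows that the implicit equation $\sigma=U(\sigma)^\dagger\rho\,U(\sigma)$ has a unique solution. We set $U=I$ on $E$.

**Lemma 5:** For small $\varepsilon$, and at each fixed time, $\Phi$ is a homeomorphism of $\mathcal O$ which fixes $E$ pointwise. It is a $C^p$ diffeomorphism of $\mathcal O^\circ$, and $w/2\le w\circ\Phi\le2w$.

**Proof:**

Put $\tilde W=\delta_\varepsilon W$, so that $\|\tilde W\|_1\le C\varepsilon$ and $U=\exp(\delta_w\tilde W)$. For $0\le\tau\le1$, let $\Phi_\tau$ be obtained by replacing $\tilde W$ with $\tau\tilde W$.

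The path $\sigma_\tau=\Phi_\tau(\sigma)$ has velocity $Z_\zeta(\sigma_\tau)$, with $\zeta=\delta_{w(\sigma)/w(\sigma_\tau)}\tilde W(\sigma)$. As long as $w(\sigma_\tau)\ge w(\sigma)/2$, Lemma 1 gives $|\partial_\tau\log w(\sigma_\tau)|\le C\varepsilon$. By continuity, $w/2\le w\circ\Phi_\tau\le2w$ for all $\tau$.

Next, $d\Phi(Z_\zeta)=[\delta_{w(\sigma)}\zeta',\Phi(\sigma)]$, where
$$\zeta'=e^{\operatorname{ad}_w\tilde W}\zeta+h(\operatorname{ad}_w\tilde W)(Z_\zeta\tilde W+\theta_\zeta D\tilde W)=\zeta+O(\varepsilon\|\zeta\|).$$
The linear map $\zeta\mapsto\zeta'$ is invertible, so $d\Phi$ is onto by (4). The same holds for each $\Phi_\tau$.

Thus $(\tau,\sigma)\mapsto(\tau,\Phi_\tau\sigma)$ is a proper local homeomorphism of $[0,1]\times\mathcal O^\circ$. The number of preimages is locally constant and equals one at $\tau=0$. So $\Phi$ is bijective on $\mathcal O^\circ$. Finally, $\|\Phi(\sigma)-\sigma\|\le Cw(\sigma)$ gives continuity on $E$, and $\mathcal O$ is compact. □

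The total control laws and the Lyapunov function are now defined, with $\sigma=\Phi^{-1}(\rho)$, by
$$u_k=\eta_k+\gamma_k+v_k=\eta_k+\varepsilon w(\sigma)(\varphi_k+\hat v_k),\qquad V=\operatorname{tr}(UPU^\dagger\rho)=V_0(\sigma).\tag{15}$$
For pure states we choose $G(\sigma)=-[\sigma,[\sigma,P]]$, the double bracket field of [18]. Its flow is the normalized evolution $e^{-\tau P}|\psi\rangle$, and $GV_0=-\|[P,\sigma]\|^2$. So G1 and G2 hold.

**Theorem 1:** Let the system (2) and the target $\rho_f=|\psi_f\rangle\langle\psi_f|$ satisfy C1 and C2. For small $\varepsilon$, (15) is an exponential Lyapunov law whose domain consists of all states with $\langle\psi_f|\psi\rangle\neq0$. If the eigenvalue of $H_\eta$ at $|\psi_f\rangle$ is simple, the law can be taken time-invariant.

**Proof:**

We use only G1 and G2 until the last step. Let $\mathcal G_\tau$ be the flow of $G$, and let $\mathcal B$ be its basin of attraction of $\rho_f$. This basin is open, contains $\mathcal U$, and meets $E$ only at $\rho_f$.

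*Properties a) and b).* Since $|u-\eta|\le C\varepsilon w(\rho)$, the feedback is continuous and obeys the amplitude bound. Off $E$ it is $C^p$, and the closed-loop solutions are the images under $\Phi$ of those of (14). These stay in $\mathcal O^\circ$ for all real times. So no solution enters or leaves $E$, and solutions are unique. The matrix $A+\delta_bS$ commutes with $P$. Hence (14), G2 and the choice of $\mathcal U$ give $\dot V<0$ off $E$.

*The domain.* The ball $\mathcal U$ is a sublevel set of $V_0$, so every solution of (14) which enters it tends to $\rho_f$. As long as $\chi(\sigma)=0$, G1 gives
$$\sigma(t)=z(t)\,\mathcal G_{\tau(t)}(\sigma(0))\,z(t)^\dagger,\qquad\dot z=(A+\delta_bS)z,\qquad\dot\tau=\kappa\,d(\sigma)^J,$$
with $z(0)=I$ and $\tau(0)=0$. The unitary $z$ commutes with $\rho_f$, so it preserves $d$, $\mathcal U$ and $\mathcal B$. A solution starting outside $\mathcal B$ therefore stays outside it.

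Suppose that a solution starts in $\mathcal B$ and never enters $\mathcal U$. Then $\mathcal G_{\tau(t)}(\sigma(0))$ stays in a compact subset of $\mathcal B\setminus\mathcal U$, where $d$ is bounded below. So $\tau(t)\to\infty$, a contradiction. Thus the domain is $\Omega=\Phi(\mathcal B)$, with $\Phi$ taken at time 0.

*The rate.* Fix $\varepsilon$. For $0<\vartheta<1$, write $y=\vartheta\,\delta_\varrho x$ with $\|x\|=1$. Then
$$\vartheta\varrho\le s\le\vartheta^{1/m}\varrho.\tag{16}$$
Let $\varrho\le\varrho_0$ be so small that $\chi=1$. We have $\delta_bS=\delta_\varrho\zeta$, where $\zeta=\delta_{\varepsilon s/\varrho}S=O(\vartheta^{1/m})$. Since $\delta_bS\in\mathfrak k$, formula (5) gives $f(\varrho,0)\zeta=0$. Hence $f(\varrho,\vartheta x)\zeta=O(\vartheta^{1+1/m})$, and (14) reads
$$\dot x+(\dot\varrho/\varrho)Dx=[A,x]-\kappa x+O(\vartheta^{1/m}),$$
with a constant independent of $\vartheta$. Take the inner product with $x$ and use $1\le\langle x,Dx\rangle\le m$. For small $\vartheta$ this gives $\dot\varrho\le-\lambda\varrho$, where $\lambda=\kappa/(2m)$. By (16), $s(t)\le\vartheta^{-1}s(0)e^{-\lambda t}$ in a neighborhood of $\rho_f$.

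A compact subset of $\mathcal B$ enters this neighborhood in bounded time. Near $\rho_f$ we have $\|y\|\le s\le\|y\|^{1/m}$. Together with Lemma 5, this gives on compact subsets of $\Omega$
$$\|\rho(t)-\rho_f\|+|u(t)-\eta|\le C\,w(\rho(0))\,e^{-\lambda t}.\tag{17}$$
Since $w(\rho)\le C\|\rho-\rho_f\|^{1/m}$, (1) follows.

*Pure states.* The complement of $\mathcal B$ consists of the states orthogonal to $|\psi_f\rangle$. They lie in $E$ and are fixed by $\Phi$, so $\Omega=\mathcal B$. □

**Remark 1:** Strong regularity and full connectivity of the perturbed Hamiltonians, assumed in [8], imply C2. Indeed, let $H=H_\eta+\sum_k\gamma_kH_k$ be strongly regular. In its eigenbasis, the planes $\{z|j\rangle\langle l|-\bar z|l\rangle\langle j|\}$ belong to distinct nonzero eigenvalues of $(\operatorname{ad}iH)^2$. By full connectivity they all lie in $\mathfrak L$, and they generate $\mathfrak{su}(N)$. Condition C1 is also imposed in [8] when convergence to the target is discussed. The converse implication fails, as Example 1 shows.

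## III. QUANTUM LIOUVILLE EQUATION CASE

Now let $\rho_f$ in (3) be any density matrix other than $I/N$, with distinct eigenvalues $e_1>\dots>e_n$. Only the field $G$ has to be changed. Each $\sigma\in\mathcal O$ can be written as
$$\sigma=e_nI+\sum_{l<n}(e_l-e_{l+1})\Pi_l(\sigma),$$
where $\Pi_l(\sigma)$ projects onto the sum of the first $l$ eigenspaces. Let $G$ generate the classical flow which moves the nested ranges of the $\Pi_l$ by $e^{-\tau P}$. That is,
$$\dot\Pi_l=-[\Pi_l,[\Pi_l,P]].\tag{18}$$

**Theorem 2:** Let the system (3) satisfy C1 and C2. For small $\varepsilon$, the law (15) with the field (18) is an exponential Lyapunov law. Its domain is open, dense and of full measure in $\mathcal O$. Under C3 the law can be taken time-invariant.

**Proof:**

Property G1 is clear. Property G2 follows from
$$GV_0=-\sum_{l<n}(e_l-e_{l+1})\|[P,\Pi_l]\|^2 .$$
So the proof of Theorem 1 gives an exponential Lyapunov law with domain $\Phi(\mathcal B)$.

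We have $e^{-\tau P}=e^{-2\tau}e^{\tau\rho_f}$. Under this flow, a subspace which is a graph over the range of $\Pi_l(\rho_f)$ converges to that range. Hence $\sigma\in\mathcal B$ if, for every $l$, the compression of $\Pi_l(\sigma)$ to that range has nonzero determinant. The product of these determinants is analytic on the connected manifold $\mathcal O$ and equals 1 at $\rho_f$. Thus $\mathcal O\setminus\mathcal B$ is null. By Lemma 5, so is its image under $\Phi$. □

No law of Definition 1 has domain $\mathcal O$. Otherwise, by (1), a homeomorphism of $\mathcal O$ would map $\mathcal O$ into a small ball. One switch removes the exceptional set.

**Corollary 1:** Under C1 and C2, there are finitely many piecewise constant pulses, of duration at most 1 and with $|u-\eta|\le u_{\max}$, having the following property. For every $\rho(0)\in\mathcal O$, one of them followed by the law of Theorem 2 gives (1), with $C$ independent of $\rho(0)$.

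**Proof:**

Krener's theorem [19] states that, under the rank condition, the set reachable from a point in time at most 1 by piecewise constant controls has nonempty interior. By (4), it applies with controls restricted to $|u-\eta|\le u_{\max}$. So some pulse takes $\rho(0)$ into the dense open set $\Omega$. The same pulse takes a compact neighborhood of $\rho(0)$ into $\Omega$. Use the empty pulse near $\rho_f$, and cover the rest of $\mathcal O$ by finitely many such neighborhoods. The clock of the feedback starts when the pulse ends. □

It remains to examine whether the conditions can be weakened or the estimate improved.

**Theorem 3:** Suppose that each state in a dense subset of $\mathcal O$ is driven asymptotically to $\rho_f$ by some bounded measurable control. Then C1 and C2 hold.

**Proof:**

Along one such trajectory, let $\bar u(t)$ be the mean of $u$ over $[t,t+1]$. Then
$$i\big(\rho(t+1)-\rho(t)\big)=\Big[H_0+\sum_k\bar u_k(t)H_k,\rho_f\Big]+o(1).$$
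The left side tends to zero, so any limit point $\eta$ of $\bar u$ satisfies C1.

Define $A$ and $\mathfrak g$ with this $\eta$. Every propagator has the form $e^{tA}g(t)$, with $g(t)$ in the connected group of $\mathfrak g$. Since
$$\|\rho(t)-\rho_f\|=\|\rho(0)-g(t)^\dagger\rho_fg(t)\|,$$
the orbit of $\rho_f$ under this group is dense. The compact closure of the group is therefore transitive on $\mathcal O$. Its Lie algebra $\bar{\mathfrak g}$ is the sum of its center and $[\bar{\mathfrak g},\bar{\mathfrak g}]$.

A connected Lie subgroup and its closure have the same derived algebra, so $[\bar{\mathfrak g},\bar{\mathfrak g}]\subset\mathfrak g$. If $\xi$ is central, then $\operatorname{tr}(\xi\sigma)$ is invariant and hence constant on $\mathcal O$. Differentiating gives $[\xi,\rho_f]=0$. Thus $[\mathfrak g,\rho_f]=[\bar{\mathfrak g},\rho_f]=T_{\rho_f}\mathcal O$, which gives C2. □

**Theorem 4:** Assume C1 and C2, with $\eta$ fixed.

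i) On each compact subset of $\Omega$, the pulse area $\int_0^\infty|u-\eta|\,dt$ of the law (15) is at most a constant times its infimum over all controls driving the same initial state to $\rho_f$. No choice of controls gives (1) near $\rho_f$ with an exponent larger than $1/m$.

ii) Let $m\ge2$. Let $u(t,\rho)$ be periodic or time-invariant, of class $C^1$ near $\rho_f$, with $u(t,\rho_f)=\eta$. Then no estimate $\|\rho(t)-\rho_f\|\le C\|\rho(0)-\rho_f\|^\vartheta e^{-\lambda t}$, with $\vartheta,\lambda>0$, holds for all $\rho(0)$ near $\rho_f$.

**Proof:**

i) Since $Xw=0$ and $B_k\in\mathfrak n_1$, every trajectory satisfies $\dot w=\sum_k(u_k-\eta_k)\theta_{B_k}$ while it is in $\mathcal O^\circ$. If it converges to $\rho_f$, then $w$ reaches or tends to zero. Lemma 1 gives
$$\int_0^\infty|u-\eta|\,dt\ge C^{-1}w(\rho(0)).$$
Comparison with (17) proves the first claim. For small $y\in\mathfrak m_m\ne0$ we have $w=\|y\|^{1/m}$, which proves the second.

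ii) The proper subspace $[\mathfrak g_1,\rho_f]$ of $T_{\rho_f}\mathcal O$ is invariant under the linearized closed loop. On the quotient, the motion is induced by the isometries $e^{t\operatorname{ad}A}$. So the derivative $L$ of the period map, of period $T$, has an eigenvalue of modulus 1.

Split $x=x_s+x_c$ according to the eigenvalues of modulus less than 1 and at least 1. Suppose the estimate holds. Choose $a<1$ larger than both $e^{-\lambda T}$ and the spectral radius on the first part. In suitable norms, and for some $a'>0$,
$$|Lx_s|\le(a-a')|x_s|,\qquad|Lx_c|\ge(a+a')|x_c|.$$
In a small ball, the period map then preserves the cone $|x_s|\le|x_c|$ and multiplies $|x_c|$ on it by at least $a$. By the estimate, a nonzero point of the cone close enough to $\rho_f$ stays in this ball. Its iterates are bounded below by a multiple of $a^n$, a contradiction. □

## IV. EXAMPLES

In both examples $r=1$, the target is $|1\rangle$, and $\eta=0$ is the only constant satisfying C1. Write $e_{jl}=|j\rangle\langle l|$.

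**Example 1:** Take the four-level ladder
$$H_0=\operatorname{diag}(0,1,2,3),\qquad H_1=L+L^\dagger,\qquad L=e_{12}+e_{23}+e_{34}.$$
The unitary $|j\rangle\mapsto(-1)^j|5-j\rangle$ sends $H_0+\gamma H_1$ to $3I-(H_0+\gamma H_1)$. So the lowest and highest gaps are equal for every $\gamma$, and the strong regularity required in [8] never holds.

The complexification of $\mathfrak g_1$ is spanned by $L$ and $L^\dagger$. Brackets of lengths 2 to 5 give
$$[L,L^\dagger]=e_{11}-e_{44},\qquad[e_{11}-e_{44},L]=e_{12}+e_{34},$$
$$[L,e_{12}+e_{34}]=e_{24}-e_{13},\qquad[L,e_{24}-e_{13}]=2e_{14}.$$
Hence C2 holds and $m\le5$. A bracket with a nonzero $(1,4)$ entry contains three more factors $L$ than $L^\dagger$. Since $[L,[L,L]]=0$, we get $m=5$.

By Theorem 1, a continuous time-invariant feedback gives exponential convergence from every state not orthogonal to $|1\rangle$. By Theorem 4, the exponent $1/5$ in (1) is optimal, and no $C^1$ periodic feedback satisfies (1).

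**Example 2:** Take
$$H_0=\operatorname{diag}(0,0,1),\qquad H_1=e_{12}+e_{21}+e_{23}+e_{32}.$$
The complexification of $\mathfrak g_1$ contains $e_{23}$, $e_{32}$ and $e_{12}+e_{21}$, which generate $\mathfrak{sl}(3,\mathbb C)$. So C2 holds, and Theorem 1 gives a periodic law. Condition C3 fails.

In the coordinates $x_j=\psi_j/\psi_1$,
$$\dot x_2=-iu\,(1+x_3-x_2^2),$$
which is never a nonzero real number near $x=0$. Brockett's necessary condition for continuous time-invariant asymptotic stabilization is that the velocities near the equilibrium cover a neighborhood of zero [15, Ch. 11]. It is violated here. Thus C3 cannot simply be omitted from the time-invariant statements.

## V. CONCLUSION

For finite-dimensional closed quantum systems, a Lyapunov law with almost global exponential convergence on the orbit of the target exists exactly when C1 and C2 hold. Under C3 it can be taken time-invariant. The corrections $v_k$ are given by a convergent iteration rather than in closed form, and the guaranteed rate $\lambda=\varepsilon^{J+1}/(2m)$ can be very small. We have not optimized this rate, nor characterized the systems which admit a time-invariant law when C3 fails.
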